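\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tcolorbox}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}

\title{Variable-metric Inexact Progressive Hedging beyond\\ Summable Metric Changes: A Sharp Convergence Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

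\begin{abstract}
The progressive hedging algorithm decomposes a multistage stochastic variational inequality (SVI) into regularized scenario problems. Zhang, Yang, and Sun proved that an inexact variable-metric version, iVMPHA-Lag, converges when the relative metric changes $\eta_k$ are summable. We obtain global convergence of the iterates, and $R$-linear convergence under metric subregularity, from the weaker condition $\sup_k\sum_{j=k}^{k^2}\eta_j<\infty$. The algorithm and the class of problems are unchanged. For nonincreasing bounds $\eta_k$ the condition is also necessary: whenever it fails, the exact method can fail to converge on a monotone problem over a three-dimensional box. The critical order is therefore $1/(k\log k)$. Two classes of SVIs tolerate much more variation. If $\eta_k\to0$, or if the gaps between metric updates tend to infinity, then the distance to the solution set vanishes for bounded feasible sets under the usual constraint qualification, and the iterates converge $R$-linearly for piecewise affine problems over polyhedra.
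\end{abstract}

\section{Introduction}

Multistage stochastic variational inequalities (SVIs) describe equilibria in which each decision may use only the information observed so far \cite{RW17,RS19}. On a finite tree with $s$ scenarios, the problem is to
\begin{equation}\label{svi}
\text{find } x\in\N \text{ and } w\in\M:=\N^\perp \text{ with } w_i\in\T_i(x_i):=F_i(x_i)+N_{C_i}(x_i),\quad i=1,\dots,s.
\end{equation}
Here $\N$ is the nonanticipativity subspace, $F_i:\R^d\to\R^d$ is continuous and monotone, and $N_{C_i}$ is the normal cone operator of a nonempty closed convex set $C_i$.

The progressive hedging algorithm (PHA) \cite{RS19} alternates between regularized scenario problems and a projection onto $\N$. Its speed depends on the regularizing metric, so it is useful to revise the metric $B_k$ during the run. Zhang, Yang, and Sun \cite{ZYS} recently introduced iVMPHA-Lag, which combines such revisions with inner tolerances computed from earlier iterations. Their Theorems 4.1 and 4.2 give convergence of the primal-dual iterates, at an $R$-linear rate under metric subregularity. Besides uniform spectral bounds, they assume
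\begin{equation}\label{var}
(1+\eta_k)^{-1}B_k\preceq B_{k+1}\preceq(1+\eta_k)B_k
\end{equation}
with $\sum_k\eta_k<\infty$.

Summability is the standard hypothesis for variable-metric proximal methods for monotone inclusions \cite{PLS,CV}. It is retained in the recent progressive decoupling methods of Li, Rockafellar, and Sun \cite{LRS} and of Buscaglia, Lotito, and Parente \cite{BLP}, and in variable-stepsize Douglas--Rachford splitting \cite{ABDT}. It gives $\prod_k(1+\eta_k)<\infty$, on which the quasi-Fej\'er argument rests. When this product is infinite, that argument does not even bound the iterates. We therefore ask:

\begin{tcolorbox}[colback=white]
\emph{How large may the metric changes be if the iterates are to converge on every solvable monotone SVI?}
\end{tcolorbox}

The answer is given by the condition
\begin{equation}\label{S}
\sup_{k\ge1}\ \sum_{j=k}^{k^2}\eta_j<\infty .
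\end{equation}
Our contributions are the following.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item We prove global convergence of iVMPHA-Lag under \eqref{S}, and $R$-linear convergence under metric subregularity at the limit (Theorems \ref{thm:global} and \ref{thm:linear}). No assumption on the problem is added to those of \cite{ZYS}. To our knowledge, the result is new even for the exact variable-metric proximal point method.
\item For every nonincreasing sequence violating \eqref{S}, we construct a problem and admissible metrics for which the exact iterates do not converge (Theorem \ref{thm:sharp}). Among such sequences, \eqref{S} is thus necessary and sufficient.
\item For bounded or polyhedral problems, we show that arbitrarily slow decay of $\eta_k$ still drives the iterates to the solution set, at an $R$-linear rate in the polyhedral case (Theorem \ref{thm:slow}). Without this structure, changes of order $1/k$ can make the iterates unbounded.
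\end{enumerate}

Section \ref{sec:pre} fixes notation, and Section \ref{sec:alg} recalls the algorithm and compares the metric conditions. Section \ref{sec:conv} contains the convergence analysis, Section \ref{sec:sharp} the counterexamples, and Section \ref{sec:end} the conclusion. Appendix \ref{app} proves a geometric lemma.

\section{Notation and preliminaries}\label{sec:pre}

\subsection{Multistage SVI and the partial inverse}

Let $p_i>0$ be the scenario probabilities. We give $\mathcal H=(\R^d)^s$ the inner product $\ip xy=\sum_ip_ix_i^\top y_i$ and its norm $\|\cdot\|$. Orthogonality, distances, and the projections $P_\N,P_\M$ refer to this inner product. Let $\mathcal C$, $\mathcal F$, $\T$ be the products of the $C_i$, $F_i$, $\T_i$. Spingarn's partial inverse \cite{Sp} of $\T$ is the maximally monotone operator $\A$ with
\begin{equation}\label{pi}
\gph\A=\{(P_\N y+P_\M u,\ P_\N u+P_\M y):u\in\T(y)\}.
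\end{equation}
We identify $(x,w)\in\N\times\M$ with $z=x+w$. The solution set of \eqref{svi} is then $\Omega=\A^{-1}(0)$, and \emph{we assume throughout that $\Omega\neq\emptyset$}. The enlargement relation $v\in\A^\varepsilon(z)$ means that $\ip{z-a}{v-\xi}\ge-\varepsilon$ for all $(a,\xi)\in\gph\A$. The enlargements $\T_i^\varepsilon$ are defined in the same way on $\R^d$.

We use three standard facts about maximally monotone operators \cite[Chapter 12]{RW98}. The graph is closed. The closure of the range is convex. For each $z$ and each positive definite self-adjoint $Q$, exactly one graph pair $(a,\xi)$ satisfies $a+Q\xi=z$.

\subsection{Metric assumptions and norm relations}

\begin{assumption}\label{A}
Each $B_k=\operatorname{Diag}(B_{1,k},\dots,B_{s,k})$ has symmetric blocks and satisfies $B_k\N\subseteq\N$. There are $\Lambda\ge1$ and $\eta_k\ge0$ such that $\Lambda^{-1}I\preceq B_k\preceq\Lambda I$ and \eqref{var} hold for all $k$.
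\end{assumption}

This is Assumption A of \cite{ZYS} without summability. Put $M_k=B_k^{-1}P_\N+B_kP_\M$ and
\[
\|z\|_k^2=\ip z{M_kz},\qquad \|v\|_{k,*}^2=\ip v{M_k^{-1}v}.
\]
Both squared norms are within a factor $\Lambda$ of $\|\cdot\|^2$. Both change by a factor of at most $1+\eta_k$ between the indices $k$ and $k+1$.

For $b\ge0$ and an integer $m\ge1$, we say that $W(b,m)$ holds if
\[
\eta_k+\dots+\eta_{k+m-1}\le b\quad\text{for all sufficiently large }k.
\]
We call the variation \emph{slow} if there is one $b$ such that $W(b,m)$ holds for every $m$. Condition \eqref{S} implies slow variation.

\section{The inexact progressive hedging algorithm}\label{sec:alg}

The method iVMPHA-Lag \cite[Algorithm 1]{ZYS} starts from $(x^0,w^0)\in\N\times\M$ and numbers $\sigma_{i,0}>0$. Its parameters satisfy $\rho\ge0$, $\delta>0$, and $q:=\rho^2+\delta<1$. With $\|v\|_B^2=v^\top Bv$ for scenario vectors, iteration $k$ reads as follows.

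\medskip\noindent\textbf{Step 1.} For each $i$, find $y_i,\vartheta_i\in\R^d$ and $\epsilon_i\ge0$ such that
\[
\vartheta_i\in\T_i^{\epsilon_i}(y_i)-w_i^k+B_{i,k}^{-1}(y_i-x_i^k),\qquad
\|\vartheta_i\|_{B_{i,k}}^2+2\epsilon_i\le\rho^2\sigma_{i,k}^2 .
\]
\textbf{Step 2.} With $\bar y=P_\N y$ and $\bar\vartheta=P_\N\vartheta$, set
\[
x^{k+1}=\bar y-B_k\bar\vartheta,\qquad w^{k+1}=w^k-B_k^{-1}(y-\bar y).
\]
\textbf{Step 3.} Set
\[
\sigma_{i,k+1}^2=\|\bar y_i-x_i^k\|^2_{B_{i,k}^{-1}}+\|\vartheta_i-\bar\vartheta_i-B_{i,k}^{-1}(y_i-\bar y_i)\|^2_{B_{i,k}}+\delta\sigma_{i,k}^2 .
\]

Following \cite[Appendix A]{ZYS}, let $u=w^k+\vartheta-B_k^{-1}(y-x^k)$ and
\[
z^k=x^k+w^k,\quad \hat z^k=P_\N y+P_\M u,\quad v^k=P_\N u+P_\M y,\quad
\varepsilon_k=\sum_ip_i\epsilon_i,\quad \sigma_k^2=\sum_ip_i\sigma_{i,k}^2 .
\]
Then $\hat z^k-z^{k+1}=B_kP_\N\vartheta+P_\M\vartheta$ and $\hat z^k-z^k=\bar y-x^k+P_\M(\vartheta-B_k^{-1}y)$. Summing over the scenarios with weights $p_i$ gives
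\begin{equation}\label{hpe}
\begin{gathered}
v^k\in\A^{\varepsilon_k}(\hat z^k),\qquad z^{k+1}=z^k-M_k^{-1}v^k,\\
\|\hat z^k-z^{k+1}\|_k^2+2\varepsilon_k\le\rho^2\sigma_k^2,\qquad
\sigma_{k+1}^2=\|\hat z^k-z^k\|_k^2+\delta\sigma_k^2 .
\end{gathered}
\end{equation}
Theorems \ref{thm:global} and \ref{thm:linear} use only \eqref{hpe} and the norm relations. They therefore hold for any maximally monotone operator with a zero on a finite-dimensional space. The choice $\rho=0$ gives the exact variable-metric proximal point method.

\subsection{Comparison with representative metric conditions}

\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{Summable changes} \cite{ZYS,PLS,LRS}. These satisfy \eqref{S} and force the metrics to converge. Condition \eqref{S} also admits $\eta_k=O(1/(k\log k))$ with any constant. An example is the nonconvergent sequence $B_k=(2+\sin\log\log(k+3))I$.
\item \emph{One-sided summable changes} \cite{CV,BLP}. Here $M_{k+1}\preceq(1+\zeta_k)M_k$ with $\sum_k\zeta_k<\infty$. Under the spectral bounds this reduces to (i), because the positive semidefinite operators $(1+\zeta_k)M_k-M_{k+1}$ have summable traces.
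\item \emph{Slow variation.} This covers every sequence $\eta_k\to0$. With $b=\Lambda^2$, it also covers arbitrary updates whose gaps tend to infinity. The experiments in \cite{ZYS} update the metric at iterations $5,10,20,40$ and then freeze it. Slow variation lets this schedule continue forever. The condition $W(b,m)$ is modeled on dwell-time conditions for switched systems \cite{HM}. A related balance between contraction and penalty changes is used for quadratic programs in \cite{QP}.
\end{enumerate}

\section{Convergence analysis}\label{sec:conv}

Throughout this section, Assumption \ref{A} holds and the sequences are generated by iVMPHA-Lag. The letter $c$ denotes positive constants that do not depend on the iteration indices and may change from line to line.

\subsection{Global convergence}

Define the affine functions $e_k(a)=\ip{v^k}{a-\hat z^k}-\varepsilon_k$. The inclusion in \eqref{hpe} says that
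\begin{equation}\label{e}
e_k(a)\le\ip\xi{a-\hat z^k}\quad\text{for all }(a,\xi)\in\gph\A .
\end{equation}
The first lemma is the computation behind the hybrid proximal extragradient method \cite{SS} and \cite[Lemma 4.1]{ZYS}. We need it at points that are not solutions.

\begin{lemma}[One-step estimates]\label{lem:one}
Let $a\in\mathcal H$, and let $(a^+,\xi^+)\in\gph\A$ satisfy $a^++M_k^{-1}\xi^+=a$. Then
\begin{gather}
\|z^{k+1}-a\|_k^2+\sigma_{k+1}^2\le\|z^k-a\|_k^2+q\sigma_k^2+2e_k(a),\label{one}\\
\|z^{k+1}-a^+\|_k^2+\|\hat z^k-z^k+M_k^{-1}\xi^+\|_k^2\le\|z^k-a\|_k^2+\rho^2\sigma_k^2 .\label{two}
\end{gather}
Let $(\tilde z^k,\tilde v^k)$ be the pair $(a^+,\xi^+)$ for $a=z^k$. With $c$ depending only on $\Lambda$ and $\delta$,
\begin{equation}\label{step}
\sigma_k+\sqrt{\varepsilon_k}+\|v^k\|+\|\tilde v^k\|+\|\hat z^k-z^k\|+\|\tilde z^k-z^k\|+\|z^{k+1}-z^k\|\le c\,\sigma_{k+1}.
\end{equation}
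\end{lemma}

\begin{proof}
If $Z^+=Z-M_k^{-1}V$, then for any $Y$,
\[
\|Z^+\|_k^2+\|Y-Z\|_k^2=\|Z\|_k^2+\|Y-Z^+\|_k^2-2\ip VY .
\]
By \eqref{hpe}, the choice $(Z,Y,V)=(z^k-a,\hat z^k-a,v^k)$ gives \eqref{one}. The choice $(z^k-a,\hat z^k-a^+,v^k-\xi^+)$ has $\ip VY\ge-\varepsilon_k$ and gives \eqref{two}. Finally, $\sigma_k\le\delta^{-1/2}\sigma_{k+1}$ and $\|\hat z^k-z^k\|_k\le\sigma_{k+1}$. Hence \eqref{hpe} and \eqref{two} bound both $\|v^k\|_{k,*}=\|z^{k+1}-z^k\|_k$ and $\|\tilde v^k\|_{k,*}=\|\tilde z^k-z^k\|_k$ by $\sigma_{k+1}+\rho\sigma_k$. This gives \eqref{step}.
\end{proof}

Let $\Psi_k=\min_{z\in\Omega}\|z^k-z\|_k^2+q\sigma_k^2$. Since $e_k\le0$ on $\Omega$, \eqref{one} yields
\begin{equation}\label{psi}
\sigma_{k+1}^2\le\Psi_k,\qquad \Psi_{k+1}\le(1+\eta_k)\bigl(\Psi_k-(1-q)\sigma_{k+1}^2\bigr).
\end{equation}
By induction, for $l\ge k$,
\begin{equation}\label{iter}
\Psi_l+(1-q)\sum_{j=k}^{l-1}\sigma_{j+1}^2\le\exp\Bigl(\sum_{j=k}^{l-1}\eta_j\Bigr)\Psi_k .
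\end{equation}
These inequalities also hold with $\Psi_k$ replaced by $\|z^k-z^\star\|_k^2+q\sigma_k^2$ for a fixed $z^\star\in\Omega$.

Under \eqref{S}, the factor in \eqref{iter} may be unbounded. We compensate by comparing the iterates with points produced much later in the same run. The following lemma, proved in Appendix \ref{app}, turns this comparison into convergence. Its statement fails to involve the metrics at all.

\begin{lemma}[Length estimate]\label{lem:len}
Let $z^\star,a_0,a_1,\dots$ lie in a finite-dimensional Euclidean space. Put
\[
K_j=\overline{\operatorname{conv}}\{z^\star,a_j,a_{j+1},\dots\},\qquad r_j=\dist(a_j,K_{j+2}).
\]
Suppose that $\|a_{j+1}-a_j\|\le\alpha r_j+\nu_j$ for all $j$, where $\alpha\ge1$, $\nu_j\ge0$, and $\sum_j\nu_j<\infty$. Then $\sum_jr_j<\infty$.
\end{lemma}

\begin{theorem}[Global convergence]\label{thm:global}
If \eqref{S} holds, then $(x^k,w^k)$ converges to a solution of \eqref{svi}, and $\sum_k\sigma_k^2<\infty$. The accepted pairs $(y,u)$ converge to the same solution.
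\end{theorem}

\begin{proof}
Let $b$ be the supremum in \eqref{S}, and fix $z^\star\in\Omega$.

\emph{Step 1: approximate solutions.} The interval $[2,N]$ is covered by $O(\log\log N)$ intervals of the form $[t,t^2]$. Thus $\exp(\sum_{j<N}\eta_j)$ grows at most like a power of $\log N$, and in particular it is $O(N^{1/4})$. By \eqref{iter} for the fixed point $z^\star$, and by \eqref{step},
\begin{equation}\label{crude}
\sum_{k<N}\sigma_{k+1}^2\le cN^{1/4},\qquad \max_{k<N}\bigl(\|\hat z^k\|+\|\tilde z^k\|\bigr)\le cN^{1/8}.
\end{equation}
Let $N_0=2$ and $N_{j+1}=N_j^8$. By \eqref{crude}, there is $k_j\in[N_j,2N_j)$ with $\sigma_{k_j+1}\le cN_j^{-3/8}$. Put $(a_j,\xi_j)=(\tilde z^{k_j},\tilde v^{k_j})\in\gph\A$. By \eqref{step},
\begin{equation}\label{good}
\|a_j-z^{k_j}\|+\|\xi_j\|+\sigma_{k_j}\le cN_j^{-3/8}.
\end{equation}
Define $K_j$ and $r_j$ as in Lemma \ref{lem:len}.

\emph{Step 2: comparison with later points.} Let $k<k_{j+1}$ and $l\ge j+2$. By \eqref{e}, \eqref{crude}, and \eqref{good},
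\[
e_k(a_l)\le\|\xi_l\|\,\|a_l-\hat z^k\|\le cN_l^{-1/4}\le cN_{j+1}^{-2}.
\]
Also $e_k(z^\star)\le0$. Since $e_k$ is affine, $e_k\le cN_{j+1}^{-2}$ on all of $K_{j+2}$.

Let $a$ be the projection of $a_j$ onto $K_{j+2}$, and put $X_k=\|z^k-a\|_k^2+q\sigma_k^2$. By \eqref{one},
\[
X_{k+1}+(1-q)\sigma_{k+1}^2\le(1+\eta_k)(X_k+cN_{j+1}^{-2}),\qquad k_j\le k<k_{j+1}.
\]
There are fewer than $2N_{j+1}$ such indices. They lie in $[N_j,N_j^{16}]$, so the corresponding $\eta_k$ sum to at most $4b$. Hence, for $k_j\le k\le k_{j+1}$,
\begin{equation}\label{block}
X_k+(1-q)\sum_{l=k_j}^{k-1}\sigma_{l+1}^2\le e^{4b}\bigl(X_{k_j}+cN_{j+1}^{-1}\bigr)\le c\bigl(r_j+N_j^{-3/8}\bigr)^2,
\end{equation}
where we used \eqref{good} and $\|a-a_j\|=r_j$. In particular,
\begin{equation}\label{move}
\|z^k-a_j\|\le c\bigl(r_j+N_j^{-3/8}\bigr),\qquad k_j\le k\le k_{j+1}.
\end{equation}

\emph{Step 3: convergence.} By \eqref{move} and \eqref{good}, $\|a_{j+1}-a_j\|\le c(r_j+N_j^{-3/8})$. Lemma \ref{lem:len} gives $\sum_jr_j<\infty$, so $a_j$ converges to some $z^\infty$. Since $\xi_j\to0$ and $\gph\A$ is closed, $z^\infty\in\Omega$. Now \eqref{move} gives $z^k\to z^\infty$, and summing \eqref{block} over $j$ gives $\sum_k\sigma_k^2<\infty$. By \eqref{step}, $\hat z^k\to z^\infty$ and $v^k\to0$. The last assertion follows from $y=P_\N\hat z^k+P_\M v^k$ and $u=P_\M\hat z^k+P_\N v^k$.
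\end{proof}

\subsection{Linear convergence}

The operator $\A$ is \emph{metrically subregular} at $\bar z\in\Omega$ if there is $\kappa$ such that $\dist(z,\Omega)\le\kappa\|v\|$ for all $(z,v)\in\gph\A$ near $(\bar z,0)$. Assumption B of \cite{ZYS} is this property at the limit of the iterates.

\begin{theorem}[Linear convergence]\label{thm:linear}
Suppose that the variation is slow, that $\Psi_k\to0$, and that $\A$ is metrically subregular at a cluster point $\bar z$ of $\{z^k\}$. Then $z^k\to\bar z$ $R$-linearly, and there is $\mu\in(0,1)$ such that
\begin{equation}\label{contr}
\Psi_{k+1}\le\mu(1+\eta_k)\Psi_k
\end{equation}
for all large $k$. In particular, these conclusions hold under \eqref{S} and metric subregularity at the limit given by Theorem \ref{thm:global}.
\end{theorem}

\begin{proof}
Since $\sigma_k\to0$, \eqref{step} provides $r>0$ such that the error bound applies to $(\tilde z^k,\tilde v^k)$ whenever $k$ is large and $\|z^k-\bar z\|\le r$. For such $k$, \eqref{step} gives $\Psi_k\le c\sigma_{k+1}^2$, and \eqref{psi} gives \eqref{contr}.

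Fix $\hat\mu\in(\mu,1)$ and choose $m$ with $\mu e^{b/m}\le\hat\mu$, where $b$ comes from slow variation. For large $k$ and all $l\ge k$, we have $\sum_{j=k}^{l-1}\eta_j\le b+b(l-k)/m$. As long as $z^k,\dots,z^{l-1}$ stay within distance $r$ of $\bar z$, it follows from \eqref{contr}, \eqref{step}, and \eqref{psi} that
\[
\Psi_l\le e^b\hat\mu^{\,l-k}\Psi_k,\qquad \|z^l-z^k\|\le c\sum_{j=k}^{l-1}\sqrt{\Psi_j}\le c'\sqrt{\Psi_k},
\]
with $c'$ independent of $k$ and $l$. Choose a large $k$ with $\|z^k-\bar z\|+c'\sqrt{\Psi_k}\le r$. By induction, the iterates never leave the ball. The steps are then $O(\hat\mu^{\,l/2})$, and summing their tails completes the proof.
\end{proof}

\subsection{Bounded and polyhedral problems}

We now weaken \eqref{S} to slow variation for two classes of problems. In this subsection, constants depend only on the problem and on $\Lambda,\rho,\delta,b$. They do not depend on $m$ or on the starting point.

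\begin{assumption}\label{B}
Either (a) every $C_i$ is bounded and $\N\cap\operatorname{ri}\mathcal C\ne\emptyset$, or (b) every $C_i$ is polyhedral and every $F_i$ is piecewise affine.
\end{assumption}

Case (a) contains all test problems of \cite{ZYS}. In case (b), $\gph\A$ is a finite union of polyhedra. Robinson's theorem \cite{Rob} then gives $\kappa,\gamma_0>0$ such that
\begin{equation}\label{rob}
\dist(z,\Omega)\le\kappa\|v\|\quad\text{whenever }v\in\A(z)\text{ and }\|v\|\le\gamma_0.
\end{equation}
Let $D$ be the closure of the range of $\A$. Part (i) below is a quantitative relative of the condition of Br\'ezis and Haraux \cite{BH}.

\begin{lemma}\label{lem:struct}
Under Assumption \ref{B}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item There is $L>0$ such that $\ip z{g-v}\le L(1+\|v\|^2+\|g\|^2)$ for all $(z,v)\in\gph\A$ and $g\in D$.
\item If $v_j\in\A(z_j)$ and $v_j\to0$, then $\dist(z_j,\Omega)\to0$.
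\end{enumerate}
\end{lemma}

\begin{proof}
By continuity, it suffices to prove (i) when $g\in\A(z')$ for some $z'$.

\emph{Case (a).} Let $(y,u)$ and $(y',u')$ correspond to $(z,v)$ and $(z',g)$ in \eqref{pi}. Then
\[
\ip z{g-v}=\ip{P_\N y}{g-v}+\ip u{y'-y}-\ip{P_\N v}{y'-y},
\]
and $\ip u{y'-y}\le\ip{\mathcal F(y)}{y'-y}$. Since $\mathcal C$ and $\mathcal F(\mathcal C)$ are bounded, (i) follows.

For (ii), suppose that $\dist(z_j,\Omega)\ge r>0$ along a subsequence, and let $(y_j,u_j)$ correspond to $(z_j,v_j)$. Put $E=\M\cap(\mathcal C-\mathcal C)^\perp$. Then $\A(z+e)=\A(z)$ for $e\in E$, so we may assume $u_j\perp E$. We may also assume $y_j\to\bar y\in\mathcal C\cap\N$. If $\{u_j\}$ is unbounded, a subsequence of $u_j/\|u_j\|$ tends to a unit vector $\bar u\in E^\perp\cap\M\cap N_{\mathcal C}(\bar y)$. The functional $\ip{\bar u}\cdot$ has maximum zero on $\mathcal C$, and attains it at a point of $\N\cap\operatorname{ri}\mathcal C$. It is therefore constant on $\mathcal C$, so $\bar u\in E$, which is impossible. Thus $\{z_j\}$ is bounded. Its cluster points lie in $\Omega$, a contradiction.

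\emph{Case (b).} Part (ii) follows from \eqref{rob}. For (i), let $(z,v)$ lie in a piece $\{(z,v):Qz\le h+Q'v\}$ of $\gph\A$. Hoffman's bound \cite{Hof} states that the distance from $z$ to $\{n:Qn\le0\}$ is at most $c\|(Qz)_+\|$. Hence there is $n$ with $Qn\le0$ and $\|z-n\|\le c(1+\|v\|)$. We have $v\in\A(z+tn)$ for all $t\ge0$, so monotonicity and $t\to\infty$ give $\ip n{g-v}\le0$. Therefore $\ip z{g-v}\le c(1+\|v\|)\|g-v\|$.
\end{proof}

The next proof uses the Moreau envelope of the support function of $D$ as a potential. Moreau envelopes play a similar role in the analysis of subgradient methods by Davis and Drusvyatskiy \cite{DD}.

\begin{proposition}[Mean budget]\label{prop:mean}
Let Assumption \ref{B} hold and fix $b$. There are $m_0$ and $c$ such that $W(b,m)$ with $m\ge m_0$ implies
\[
\limsup_{N\to\infty}\frac1N\sum_{k<N}\sigma_{k+1}^2\le\frac c{\sqrt m}.
\]
\end{proposition}

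\begin{proof}
After discarding finitely many iterations, the bound in $W(b,m)$ holds for all $k\ge0$. Put $\lambda=\sqrt m$.

\emph{Step 1: enlargement pairs.} For $t>0$, the graph pair with $a+t\xi=\hat z^k+tv^k$ satisfies $t\|\xi-v^k\|^2\le\varepsilon_k$. Letting $t\to\infty$ shows that $v^k\in D$. Next, take $g\in D$ and the graph pair with $a+L\xi=\hat z^k/2$. The enlargement inequality and Lemma \ref{lem:struct}(i) give
\begin{align*}
\tfrac12\ip{\hat z^k}{\xi-v^k}&\le\varepsilon_k+L\ip\xi{v^k-\xi},\\
\tfrac12\ip{\hat z^k}{g-\xi}&\le L\ip\xi{g-\xi}+L(1+\|\xi\|^2+\|g\|^2).
\end{align*}
Add these, and use $\ip\xi{v^k+g}-\|\xi\|^2\le\frac14\|v^k+g\|^2$ and \eqref{step}. This yields
\begin{equation}\label{enl}
\ip{z^k}{g-v^k}\le c(1+\sigma_{k+1}^2+\|g\|^2),\qquad g\in D.
\end{equation}

\emph{Step 2: the first potential.} Let $f_k=\max_{g\in D}\{\ip{z^k}g-\frac\lambda2\|g\|_{k,*}^2\}$. It is nonnegative because $0\in D$. Let $g^k$ be the maximizer and $G_k=\|g^k\|_{k,*}^2$. Then
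\begin{equation}\label{opt}
\ip{z^k-\lambda M_k^{-1}g^k}{g-g^k}\le0,\qquad g\in D.
\end{equation}
The norm relations and strong concavity give
\begin{align*}
f_{k+1}-\tfrac\lambda2\eta_kG_{k+1}
&\le\ip{z^{k+1}}{g^{k+1}}-\tfrac\lambda2\|g^{k+1}\|_{k,*}^2\\
&\le f_k-\tfrac\lambda2\|g^{k+1}-g^k\|_{k,*}^2-\ip{M_k^{-1}v^k}{g^{k+1}}\\
&\le f_k-\ip{M_k^{-1}v^k}{g^k}+\tfrac1{2\lambda}\|v^k\|_{k,*}^2 .
\end{align*}
By \eqref{opt} with $g=v^k$, we have $-\ip{M_k^{-1}v^k}{g^k}\le-G_k+\lambda^{-1}\ip{z^k}{g^k-v^k}$. For large $m$, \eqref{enl} therefore implies
\begin{equation}\label{f}
f_{k+1}\le f_k-\tfrac12G_k+\tfrac c\lambda(1+\sigma_{k+1}^2)+\tfrac\lambda2\eta_kG_{k+1}.
\end{equation}

\emph{Step 3: the second potential.} In analogy with the $K$-functional of interpolation theory, define
\[
V_k=\min_{(a,\xi)\in\gph\A}\bigl\{\|z^k-a\|_k^2+m\|\xi\|_{k,*}^2\bigr\},\qquad U_k=V_k+q\sigma_k^2 .
\]
Let $(a,\xi)$ be a minimizer, and let $(a',\xi')$ be the graph pair with $a'+\lambda M_k^{-1}\xi'=z^k$. Monotonicity gives $\lambda\|\xi'-\xi\|_{k,*}\le\|z^k-a-\lambda M_k^{-1}\xi\|_k$. Hence
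\[
\tfrac12V_k\le m\|\xi'\|_{k,*}^2\le5V_k .
\]
By \eqref{opt} with $g=\xi'$ and Lemma \ref{lem:struct}(i),
\[
\lambda\|\xi'-g^k\|_{k,*}^2\le\ip{a'}{g^k-\xi'}\le L(1+\|\xi'\|^2+\|g^k\|^2).
\]
For large $m$, each of $\|\xi'\|_{k,*}^2$ and $G_k$ is thus at most $c$ times the other plus $c/\lambda$. Consequently,
\begin{equation}\label{VG}
V_k\le c(mG_k+\lambda),\qquad mG_k\le c(V_k+\lambda).
\end{equation}

Apply \eqref{two} at the minimizer $a$. Monotonicity gives $\ip{\xi-\xi^+}{M_k^{-1}\xi^+}\ge0$, so $\|\xi^+\|_{k,*}^2\le\|\xi\|_{k,*}^2\le V_k/m$. With $\theta=(1+q)/2$,
\[
\|\hat z^k-z^k+M_k^{-1}\xi^+\|_k^2\ge\theta(\sigma_{k+1}^2-\delta\sigma_k^2)-\tfrac\theta{1-\theta}\|\xi^+\|_{k,*}^2 .
\]
Using $(a^+,\xi^+)$ as a candidate for $V_{k+1}$, we obtain
\begin{equation}\label{U}
\frac{U_{k+1}}{1+\eta_k}+\frac{1-q}2\sigma_{k+1}^2\le\Bigl(1+\frac cm\Bigr)U_k .
\end{equation}

\emph{Step 4: summation.} Let $S_N=m^{-1}\sum_{k<N}U_k$. By \eqref{U} and $W(b,m)$, we have $U_{k+1}\le cU_j$ whenever $0\le k-j<m$. Thus $U_{k+1}\le cU_0$ for $k<m$, and $U_{k+1}\le\frac cm\sum_{j=k-m+1}^kU_j$ for $k\ge m$. A second use of $W(b,m)$ gives
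\begin{equation}\label{etaU}
\sum_{k<N}\eta_kU_{k+1}\le c(U_0+S_N).
\end{equation}
Since $(1+\eta_k)^{-1}\ge1-\eta_k$, summing \eqref{U} yields
\begin{equation}\label{sumsig}
\sum_{k<N}\sigma_{k+1}^2\le c(U_0+S_N).
\end{equation}
Now sum \eqref{f}, and use \eqref{VG}, \eqref{etaU}, \eqref{sumsig}, and $\sum_{k<N}\eta_k\le b(1+N/m)$. We get
\[
S_N\le c\sum_{k<N}G_k+\frac{cN}\lambda+\frac qm\sum_{k<N}\sigma_k^2\le c(1+f_0+U_0)+\frac c\lambda(N+S_N).
\]
For large $m$, the term $cS_N/\lambda$ can be absorbed on the left. Then $\limsup_NS_N/N\le c/\lambda$, and \eqref{sumsig} finishes the proof.
\end{proof}

\begin{theorem}[Slowly varying metrics]\label{thm:slow}
Let Assumption \ref{B} hold.
\begin{enumerate}[label=(\roman*)]
\item If the variation is slow, then $\dist(z^k,\Omega)\to0$ and $\sigma_k\to0$. If $\A$ is also metrically subregular at a cluster point, then $z^k$ converges to it $R$-linearly.
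\item In case (b), for every $b$ there is $m$, independent of the starting point, such that $W(b,m)$ alone implies $R$-linear convergence of $z^k$ to a solution.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $r>0$. By \eqref{step} and Lemma \ref{lem:struct}(ii), applied to $(\tilde z^k,\tilde v^k)$, there is $\gamma>0$, independent of the run, such that $\sigma_{k+1}^2\le\gamma$ implies $\Psi_k\le r$. Choose $m\ge m_0$ so large that the bound in Proposition \ref{prop:mean} is less than $\gamma$ and $(1-q)(m-1)\gamma>e^br$.

Suppose that $W(b,m)$ holds. Then $\Psi_k\le r$ for arbitrarily large $k$. For such $k$, \eqref{iter} gives $\Psi_l\le e^br$ for $k\le l\le k+m$. It also gives some $l$ with $k<l<k+m$ and $\sigma_{l+1}^2\le\gamma$, so that $\Psi_l\le r$. Repeating the argument from $l$ shows that $\Psi_k\le e^br$ for all large $k$.

Under slow variation, $r$ is arbitrary, so $\Psi_k\to0$. Theorem \ref{thm:linear} gives the rest of (i). For (ii), use \eqref{step} and \eqref{psi} to choose $r$ so small that $\Psi_k\le e^br$ implies $\|\tilde v^k\|\le\gamma_0$. By \eqref{rob}, inequality \eqref{contr} then holds for all large $k$, with $\mu$ independent of the run. Enlarge $m$ so that $\mu e^{b/m}<1$. Then $\Psi_k$ and $\|z^{k+1}-z^k\|$ decay geometrically.
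\end{proof}

\section{Sharpness of the metric conditions}\label{sec:sharp}

The examples have one scenario, so $\N=\mathcal H$ and $w^k=0$. They use exact steps, which are admissible for all $\rho$ and $\delta$. A sequence in the interior of the feasible set is an exact run precisely when
\begin{equation}\label{exact}
z^k-z^{k+1}=B_kF(z^{k+1}).
\end{equation}
We identify $\R^2$ with $\mathbb C$.

\subsection{Necessity of condition (\ref{S})}

\begin{theorem}\label{thm:sharp}
Let $\{\eta_k\}$ be nonnegative and nonincreasing, and suppose that \eqref{S} fails. Then there are a solvable problem \eqref{svi} with $s=1$ and $C_1=[-2,2]^3$, metrics $B_k\to I$ satisfying Assumption \ref{A} with these $\eta_k$, and an exact run of iVMPHA-Lag that does not converge.
\end{theorem}

A rotation of frequency $1/m$ survives about $m^2$ proximal steps. The construction uses the metric changes available between iterations $m$ and $m^2$ to convert this rotation into a drift along the solution set.

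\begin{proof}
\emph{Step 1: a reduction.} The sequence $\min\{\eta_k,1/(k+1)\}$ also violates \eqref{S}. This is clear if $(k+1)\eta_k$ is bounded. Otherwise, for any $K\ge2$ there are arbitrarily large $J$ with $\eta_J\ge K/(J+1)$. Put $k=\lceil(J+1)/K\rceil$. For large $J$ we have $J\le k^2$ and $\eta_j\ge1/(j+1)$ on $[k,J]$, and $\sum_{j=k}^J1/(j+1)\to\log K$. We may therefore assume $\eta_k\le1/(k+1)$. Then
\[
S(m):=\sum_{l=2m}^{m^2}\eta_l\ge\sum_{l=m}^{m^2}\eta_l-1
\]
is unbounded.

\emph{Step 2: the operator.} For $R,r>0$, let
\[
\ell=\sqrt{(r^2-R^2)_+},\qquad \phi_R(r)=\ell(R+\ii\ell)/r^2,
\]
and let $\phi_R(0)=0$. The values of $\phi_R$ lie in the closed first quadrant. Moreover, $|\phi_R(r)|=\ell/r\le1$, and $|\phi_R(r)-\ii|=R/r$ for $r\ge R$. The continuous map $x\mapsto v=\phi_R(|x|)x$ satisfies $x=Rv/|v|-\ii v$ if $v\ne0$, and $|x|\le R$ if $v=0$. Thus $x\in R\,\partial|\cdot|(v)-\ii v$, and the map is monotone.

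Set $R_0=1$. Choose integers $m_1,m_2,\dots$ successively, with $R_j=R_{j-1}/m_j^2$, so that $m_1\ge100$ and $S(m_j)\ge150j/R_{j-1}$ for $j\ge1$, and
\begin{equation}\label{choice}
m_j\ge2m_{j-1}^2,\qquad (1+m_{j-1}^{-2})^{1-m_j}<\frac{R_{j-1}^2}{2m_j^2}\qquad(j\ge2).
\end{equation}
This is possible because $S$ is unbounded and \eqref{choice} holds for all large $m_j$. Define
\[
\phi=\sum_{j\ge1}\phi_{R_j}/m_j,\qquad F(x,t)=(\phi(|x|)x,\ 0),\qquad (x,t)\in\mathbb C\times\R .
\]
Then $F$ is continuous and monotone, and $F(0,t)=0$.

\emph{Step 3: the planar trajectory.} Let $x_0=1$, and define proximal iterates by $x_k=(1+\phi(|x_{k+1}|))x_{k+1}$. They are nonzero. Since all terms of $\phi$ lie in the first quadrant,
\begin{equation}\label{rad}
|x_k|^2\ge|x_{k+1}|^2+\sum_{j\ge1}m_j^{-2}(|x_{k+1}|^2-R_j^2)_+ .
\end{equation}
Fix $j$, and write $m=m_j$ and $R=R_{j-1}$. We claim that
\begin{equation}\label{annulus}
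|x_k|\le R\quad(k\ge m),\qquad |x_k|\ge R/21\quad(k\le m^2+1).
\end{equation}
The first bound is clear for $j=1$. If it fails for some $j\ge2$, then $\Delta_k=|x_k|^2-R^2>0$ for all $k\le m$. The term of index $j-1$ in \eqref{rad} gives $\Delta_{m-1}\le(1+m_{j-1}^{-2})^{1-m}$. The term of index $j$ gives $\Delta_{m-1}\ge R^2/(2m^2)$. This contradicts \eqref{choice}.

For $r\le R$, the terms of $\phi(r)$ of index below $j$ vanish. Those of index above $j$ contribute at most $2/m_{j+1}\le m^{-2}$. Hence
\begin{equation}\label{phi}
|\phi(r)|\le2/m\quad(r\le R),\qquad |\phi(r)-\ii/m|\le2/m^2\quad(R/m\le r\le R).
\end{equation}
We show by induction that $|x_k|\ge R(1+3/m^2)^{-k}$ for $k\le m^2+1$. The right side is at least $R/21$ in this range. In the inductive step we may assume $|x_{k+1}|<R$. The first bound in \eqref{phi} gives $|x_{k+1}|\ge|x_k|/2\ge R/m$. The second then gives $|1+\phi(|x_{k+1}|)|\le1+3/m^2$, as required. This proves \eqref{annulus}.

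Let $n_k=\ii x_{k+1}/|x_{k+1}|$. By \eqref{annulus} and \eqref{phi}, for $m\le k\le m^2$,
\begin{equation}\label{turn}
|n_{k+1}-n_k|\le\frac2m,\qquad
\omega_k:=\ip{n_k}{\phi(|x_{k+1}|)x_{k+1}}=|x_{k+1}|\operatorname{Im}\phi(|x_{k+1}|)\ge\frac R{25m}.
\end{equation}

\emph{Step 4: the metrics.} For $m\le k\le m^2+1$, let $\beta_k$ be the sum of $\eta_l$ over $l\in[k,k+m-1]\cap[2m,m^2]$. Because $\eta_k$ is nonincreasing,
\[
\beta_m=\beta_{m^2+1}=0,\qquad \beta_k\le m\eta_k\le1,\qquad |\beta_{k+1}-\beta_k|\le\eta_k,\qquad \sum_{k=m}^{m^2}\beta_k=mS(m).
\]
By \eqref{turn}, $T_j:=\sum_{k=m}^{m^2}\beta_k\omega_k\ge RS(m)/25\ge6j$. Put $h_k=(-1)^j\beta_kn_k/T_j\in\R^2$ for $m_j\le k\le m_j^2$. Do this for every $j$, put $h_k=0$ at all other indices, and let
\[
B_k=\begin{pmatrix}I_2&h_k\\h_k^\top&1\end{pmatrix}.
\]
Then $\frac56I\preceq B_k\preceq\frac76I$ and $B_k\to I$. For $m\le k\le m^2$,
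\[
\|B_{k+1}-B_k\|=|h_{k+1}-h_k|\le\tfrac16\bigl(\eta_k+m\eta_k\cdot\tfrac2m\bigr)=\tfrac12\eta_k,
\]
and $B_{k+1}=B_k$ outside these ranges. Hence \eqref{var} holds.

Finally, let $t_0=0$ and $t_{k+1}=t_k-\ip{h_k}{\phi(|x_{k+1}|)x_{k+1}}$. Then $z^k=(x_k,t_k)$ satisfies \eqref{exact}. Between the indices $m_j$ and $m_j^2+1$, the coordinate $t_k$ moves monotonically by exactly $(-1)^{j+1}$. Elsewhere it is constant. Thus the run stays in the interior of the box, and $t_k$ takes each of the values $0$ and $1$ infinitely often.
\end{proof}

\subsection{Limits of slow variation}

The problem just constructed satisfies Assumption \ref{B}(a), with $\eta_k\to0$. So the first conclusion of Theorem \ref{thm:slow}(i) cannot be strengthened to convergence of the iterates. Two planar examples test the other hypotheses of that theorem.

Given $F$ and a sequence with $F(z^{k+1})\neq0$, let $\zeta_k=(z^k-z^{k+1})/F(z^{k+1})\in\mathbb C$. Equation \eqref{exact} holds if $B_k$ has the matrix
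\begin{equation}\label{recipe}
\begin{pmatrix}\operatorname{Re}\zeta_k&\operatorname{Im}\zeta_k\\ \operatorname{Im}\zeta_k&20\end{pmatrix}
\quad\text{in the frame }(e,\ii e),\quad e=F(z^{k+1})/|F(z^{k+1})| .
\end{equation}

\begin{example}[Assumption \ref{B} cannot be dropped]
Let $C_1=\R^2$ and $F(z)=e^{\ii\pi/3}|z|^{-1/2}z$, with $F(0)=0$. In the polar frame, the symmetric part of the Jacobian at $z\ne0$ is
\[
|z|^{-1/2}\begin{pmatrix}1/4&-\sqrt3/8\\-\sqrt3/8&1/2\end{pmatrix}\succ0 .
\]
Since $F$ is continuous, it is monotone. Its only zero is the origin, where it is metrically subregular because $|z|=|F(z)|^2$. For $z^k=(k+k_0)^{2-2\ii}$, we have
\[
\zeta_k=(\sqrt3-1)+\ii(\sqrt3+1)+O(1/(k+k_0)),
\]
and the frame turns by $O(1/(k+k_0))$ per step. For large $k_0$, the metrics \eqref{recipe} satisfy Assumption \ref{A} with $\eta_k=O(1/k)$. Yet $|z^k|\to\infty$ and $|F(z^k)|\to\infty$.
\end{example}

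\begin{example}[The window length must depend on the problem]
Let $C_1=[-2,2]^2$, $F(z)=\ii(\sin\psi)z$, and $z^k=e^{-\ii k\psi}$, where $\psi>0$ is small. Then $\zeta_k=1+\ii\tan(\psi/2)$, and the frame turns by $\psi$ per step. Assumption \ref{A} holds with a fixed $\Lambda$ and $\eta_k=O(\psi)$. For any given $m$, condition $W(1,m)$ holds once $\psi$ is small enough. The iterates nevertheless circle forever.
\end{example}

\section{Conclusion}\label{sec:end}

For nonincreasing bounds on the metric changes, iVMPHA-Lag converges on all solvable monotone SVIs, for all admissible metrics, exactly when $\sup_k\sum_{j=k}^{k^2}\eta_j<\infty$. The same condition gives $R$-linear convergence under metric subregularity. On bounded or polyhedral problems, slow variation is enough to approach the solution set. Our necessity proof uses nondiagonal metrics, so it does not decide whether scalar or stage-wise scalar metrics tolerate larger changes.

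\appendix
\section{Proof of the length estimate}\label{app}

Length bounds obtained by averaging support functions go back to Manselli and Pucci \cite{MP}. Stepanov and Teplitskaya \cite{ST} proved finite length for self-contracted curves in any finite-dimensional norm by an inductive argument, and Argue et al.\ \cite{ABCGL} bounded successive projections onto nested convex sets. We combine averaging with induction on the dimension, in a form that allows the factor $\alpha$, the two-step delay, and additive errors.

\begin{lemma}\label{lem:finite}
Let $n\ge0$ and $\alpha\ge1$. There is $c_n\ge1$, depending only on $n$ and $\alpha$, with the following property. Let $I$ be a finite interval of integers. For $j\in I$, let $a_j\in\R^n$ and $\nu_j\ge0$, and let $h_j$ be an affine function with gradient $g_j$, where $\|g_j\|\le1$ and $r_j:=h_j(a_j)\ge0$. Suppose that, for indices in $I$,
\begin{equation}\label{hyp}
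\|a_{j+1}-a_j\|\le\alpha r_j+\nu_j,\qquad h_j(a_l)\le\nu_j+\dots+\nu_{l-1}\quad(l\ge j+2).
\end{equation}
For $J\subseteq I$, put $r(J)=\sum_{j\in J}r_j$, $\nu(J)=\sum_{j\in J}\nu_j$, and $\Gamma(J)=\max_{j,l\in J}h_j(a_l)$. Then
\[
r(I)\le c_n\bigl(\Gamma(I)+\nu(I)\bigr).
\]
\end{lemma}

\begin{proof}
If $n=0$, each $h_j$ is constant. Then $r_j\le\nu_j+\nu_{j+1}$ except for the last two indices, where $r_j\le\Gamma(I)$. So $c_0=2$ works. Let $n\ge1$, assume the result for $n-1$, and put $\epsilon=1/(4\alpha c_{n-1})$.

\emph{Step 1: flat intervals.} Call an interval $J\subseteq I$ \emph{flat} if some unit vector $e$ has $|\ip{g_j}e|\le\epsilon$ for all $j\in J$. In that case let $P$ project onto $e^\perp$. Put $a_j'=Pa_j$ and $h_j'(x)=r_j+\ip{Pg_j}{x-a_j'}$ on $e^\perp$. Then $|h_j'(a_l')-h_j(a_l)|\le\epsilon\|a_l-a_j\|$. The projected data therefore satisfy \eqref{hyp} on $J$ with $\nu_j'=\nu_j+\epsilon(\alpha r_j+\nu_j)$, and $\Gamma'(J)\le\Gamma(J)+\epsilon(\alpha r(J)+\nu(J))$. By induction,
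\[
r(J)\le c_{n-1}\bigl(\Gamma(J)+3\nu(J)+2\epsilon\alpha\,r(J)\bigr),
\]
and so $r(J)\le6c_{n-1}(\Gamma(J)+\nu(J))$.

\emph{Step 2: a partition.} Split $I$ into pieces by repeatedly removing the shortest initial interval that is not flat. At most one flat piece remains at the end. Deleting the last index of any piece leaves a flat or empty interval. Hence every piece $J$ satisfies
\begin{equation}\label{piece}
r(J)\le\beta\bigl(\Gamma(J)+\nu(J)\bigr),\qquad \beta=6c_{n-1}+1 .
\end{equation}
Call a piece \emph{essential} if it is not flat and $\nu(J)<\Gamma(J)$. Put $\Gamma^*=\Gamma(I)+\nu(I)$. By \eqref{piece}, the other pieces contribute at most $2\beta\Gamma^*$ to $r(I)$. An essential piece satisfies
\begin{equation}\label{ess}
r(J)\le2\beta\,\Gamma(J),\qquad \max_{j,l\in J}\|a_j-a_l\|\le\beta'\Gamma(J),\qquad \beta'=2\alpha\beta+1 .
\end{equation}
It remains to bound the sum of $\Gamma(J)$ over the essential pieces by a multiple of $\Gamma^*$.

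\emph{Step 3: a decreasing family of functions.} Let $D_l=\sum_{i\in I,\,i<l}\nu_i$. For an integer $t$ and $u\in\R^n$, define
\[
H_t(u)=\max_{l\in I}\bigl\{\ip u{a_l}-D_l-\Gamma^*\mathbf 1_{\{l<t\}}\bigr\}.
\]
For each $u$, this is nonincreasing in $t$, with total decrease at most $\Gamma^*$.

Let $J=[j_-,j_+]$ be essential, and choose $j_0,l_0\in J$ with $h_{j_0}(a_{l_0})=\Gamma(J)$. Since $J$ is not flat, we can choose $j_1,\dots,j_n\in J$ so that each $g_{j_i}$ has distance more than $\epsilon$ from the span of $g_{j_1},\dots,g_{j_{i-1}}$. Consider the affine functions
\[
h=\tfrac12h_{j_0}+\sum_{i=1}^nt_ih_{j_i},\qquad 0\le t_i\le\tau:=\frac1{4n\beta'} .
\]
The coefficients sum to less than one. The gradients of these functions fill a subset of the unit ball of volume at least $(\tau\epsilon)^n$.

Fix such an $h$, with gradient $u$, so that $\ip u{a_l}=h(a_l)-h(0)$. By \eqref{ess}, $h_{j_i}(a_{l_0})\ge-\beta'\Gamma(J)$. Hence $h(a_{l_0})\ge\Gamma(J)/4$, and
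\[
H_{j_-}(u)+h(0)\ge\tfrac14\Gamma(J)-D_{j_-}-\nu(J).
\]
For $l\ge j_++2$, \eqref{hyp} gives $h(a_l)-D_l\le-D_{j_-}$. For $l<j_++2$, we have $h(a_l)-D_l-\Gamma^*\le\Gamma(I)-\Gamma^*\le-D_{j_-}$. Thus $H_{j_++2}(u)+h(0)\le-D_{j_-}$, and
\[
H_{j_-}(u)-H_{j_++2}(u)\ge\tfrac14\Gamma(J)-\nu(J).
\]
For every other $u$, the left side is nonnegative. Integrate over the unit ball $\mathbb B$ and sum over the essential pieces. Each difference $H_t-H_{t+1}$ is counted at most twice, so
\[
(\tau\epsilon)^n\sum_{J\text{ essential}}\bigl(\tfrac14\Gamma(J)-\nu(J)\bigr)\le2\Gamma^*\operatorname{vol}(\mathbb B).
\]
Since $\sum_J\nu(J)\le\Gamma^*$, this is the required bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:len}]
Translate so that $z^\star=0$, and let $n$ be the dimension. Let $\bar a_j$ be the projection of $a_j$ onto $K_{j+2}$. Put $g_j=(a_j-\bar a_j)/r_j$, or $g_j=0$ if $r_j=0$, and $h_j(x)=\ip{g_j}{x-\bar a_j}$. Then $h_j(a_j)=r_j$ and $h_j\le0$ on $K_{j+2}$, so \eqref{hyp} holds. Since $h_j(0)\le0$, the function $h=\sup_j\max\{h_j,0\}$ is $1$-Lipschitz and $h(0)=0$.

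We claim that for each $\epsilon>0$ there is $c_\epsilon$ with $h(a_l)\le\epsilon\|a_l\|+c_\epsilon$ for all $l$. Otherwise, along a subsequence, $\|a_l\|\to\infty$, $h(a_l)>\epsilon\|a_l\|$, and $a_l/\|a_l\|\to e$. For fixed $j$ we have $h_j(a_l)\le0$ when $l\ge j+2$, so $\ip{g_j}e\le0$. Hence $h(te)=0$ for all $t\ge0$. This gives $h(a_l)\le\bigl\|a_l-\|a_l\|e\bigr\|=o(\|a_l\|)$, a contradiction.

Apply Lemma \ref{lem:finite} with $I=[0,N]$, and use the claim with $\epsilon=1/(2\alpha c_n)$:
\[
r(I)\le c_n\Bigl(\epsilon\bigl(\|a_0\|+\alpha r(I)+\nu(I)\bigr)+c_\epsilon+\nu(I)\Bigr).
\]
The coefficient of $r(I)$ on the right is $1/2$. Thus $r(I)$ is bounded independently of $N$.
\end{proof}

\end{document}
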